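\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\Reg}{\textnormal{\textsc{Regular}}}
\newcommand{\img}{\mathsf{Img}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OR}{\operatorname{OR}}

\begin{document}

\title{Minimum-Size Explanations for the Regular Constraint: From $4^{|Q|}$ to $2^{|Q|+o(|Q|)}$ on Linear-Size Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Faster Minimum Explanations for \Reg}
\institute{}
\maketitle

\begin{abstract}
A solver that learns from the \Reg\ constraint needs short reasons for the values it prunes.
Zhu and Yang identified these reasons with label cuts in the unfolded automaton.
They compute one of minimum weight in $O((U+n)4^q)$ time, for $q$ states, $n$ variables, and $U$ removed values.
Let $d$ be the largest number of values removed from one variable.
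For integer weights at most $W$, we give a deterministic algorithm with running time $\widetilde O(nUW)\,2^{q+o(q+d)}$.
The base therefore drops from $4$ to $2$ whenever $d=O(q)$, and in particular on alphabets of linear size.
When $d$ is polynomial in $q$, we save a factor $2^{q^{1-\varepsilon}}$ over $4^q$ for every $\varepsilon>0$, with overhead polynomial in $qUW$.
For arbitrary positive weights and $d=O(q)$, we obtain a base below $4$ and keep the linear dependence on $U+n$.
Unless CNF satisfiability with unbounded clause width can be decided exponentially faster than by exhaustive search, base $2$ cannot be lowered even on six letters, and base $4$ cannot be lowered on unrestricted alphabets.
\end{abstract}

\section{Introduction}

A lazy clause generation solver justifies each pruned value by a set of literals and later learns from that set \cite{ohrimenko}.
Several justifications are usually available, so it is natural to ask for the cheapest one.

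The \Reg\ constraint requires $n$ variables to spell a word accepted by a deterministic finite automaton (DFA) \cite{pesant}.
Zhu and Yang \cite{zy} showed that its cheapest explanation is a minimum label cut in the unfolded automaton.
They proved this problem NP-hard and solved it in $O((U+n)4^q)$ time, where $q$ is the number of states and $U$ is the number of removed values.
We know of no later improvement.

Their dynamic program has only $2^q$ entries per layer.
The second factor $2^q$ comes from comparing each set of states with each set in the next layer.
If at most $d$ values have been removed from each variable, one can enumerate subsets of these values instead and pay $2^{q+d}$.
This elementary method gives base $2$ when $d=o(q)$, but gains nothing once $d\ge q$.

We reduce the exponent from $q+d$ to $q+o(q+d)$.
For integer weights at most $W$, Theorem~\ref{thm:main} gives the running time
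\[
 \widetilde O(nUW)\cdot 2^{\,q+O((q+d)/\log^{\gamma}(q+d))}
\]
with an absolute constant $\gamma>0$.
For $d=O(q)$, the exponential factor is essentially the square root of $4^q$.
The algorithm writes the transition matrix of a layer as a short signed sum of Kronecker products.
To do so, it extends the crossing technique behind the recent refutation of the Exponential Time Hypothesis \cite{anthropic,gaspers} from single counts to whole matrices.

Theorem~\ref{thm:large} gives smaller savings under weaker restrictions.
It saves $2^{\Omega(q^2/(q+d))}$ for arbitrary positive weights, and $2^{q^{1-\varepsilon}}$ for polynomial $d$ and polynomially bounded integer weights, both up to polynomial factors.
Theorem~\ref{thm:lower} shows that base $2$ is optimal and that some restriction on $d$ is necessary, provided that general CNF satisfiability requires essentially exhaustive search.
All results are asymptotic. The constants are large, and we report no experiments.

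\section{Background and Related Work}

\paragraph{The \Reg\ constraint.}
The automaton has state set $Q$ with $|Q|=q$, alphabet $\Sigma$, partial transition function $\delta$, initial state $q_0$, and accepting set $F$.
Variable $X_i$ has initial domain $D_i^0$ and current domain $D_i$.
An explanation of $(X_k\neq a)$ is a set of literals $(X_i\ne v)$, with $i\ne k$ and $v\in D_i^0\setminus D_i$, that entails $(X_k\neq a)$ together with the constraint.
The literal $(X_i\neq v)$, also called the label $(i,v)$, has weight $w_{i,v}>0$.

\paragraph{Label cuts and explanations.}
Label cuts in general graphs are hard to approximate \cite{zhang}.
Explanations have also been studied for MDD propagators \cite{gange}, for decision diagram classifiers \cite{ordyniak}, and for the decisions of finite automata \cite{cuartas}.
The closest result to ours is the dynamic program of \cite{zy}, whose table of state sets we retain.

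\paragraph{Subexponential counting.}
Preprints by OpenAI \cite{openai} and Anthropic \cite{anthropic} solve 3-SAT in subexponential time.
We rely on the account of Gaspers \cite{gaspers}, who develops the Anthropic method over commutative rings.
The crossing identity and the merging of grid rows or columns in Appendix~\ref{app:kron} come from that method.
Its running time is exponential in the width of the largest constraint.
Treating a table with $2^q$ entries as a constraint thus gives only $2^{O(q)}$ when $d=O(q)$.
We keep the table outside the network and decompose the matrix that acts on it.

\paragraph{Restrictions and hypercliques.}
Lemma~\ref{lem:restrict} is in the spirit of multi-switching lemmas \cite{imp,hastad}, but bounds the average number of variables on which a formula depends.
Leaving only a few variables of each constraint free is a known way to speed up satisfiability algorithms \cite{ips}.
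We also use the reduction from bounded-arity optimization to hypercliques \cite{williams,lvw}, and the recent algorithms for that problem \cite{alppw,fischer}.

\paragraph{Hardness assumptions.}
The Strong Exponential Time Hypothesis concerns clauses of fixed width and fails by the results above.
Our reductions start from CNF formulas with $N$ variables and clauses of any width.
To our knowledge, it is still open whether their satisfiability can be decided in time $(2-\varepsilon)^N$ times a polynomial in the formula size; see \cite{phase}.

\section{Explanations as Sequences of State Sets}

Following \cite{zy}, let $A_i=D_i$ and $U_i=D_i^0\setminus D_i$ for $i\ne k$, and let $A_k=\{a\}$ and $U_k=\emptyset$.
Values in $A_i$ are \emph{mandatory}.
Put $U=\sum_i|U_i|$ and $d=\max_i|U_i|$, and assume $U\ge1$.
A set $E$ of labels is an explanation exactly when it is a \emph{cut}: no accepted word has its $i$th letter in $A_i\cup\{v\in U_i:(i,v)\notin E\}$ for all $i$ \cite[Theorem~1]{zy}.
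We assume that a cut exists.

Write $\img_S(v)$ for the image of $S\subseteq Q$ under $v$, and $[\cdot]$ for an indicator.
Logarithms are binary unless indicated.
Running times omit one pass over the input, which merges the mandatory transitions of each layer into a single relation on $Q$.

\begin{definition}[Layer cost]
For $S,T\subseteq Q$, let $c_i(S,T)=\infty$ if $\img_S(v)\not\subseteq T$ for some $v\in A_i$.
Otherwise let
\[
 c_i(S,T)=\sum_{v\in U_i}w_{i,v}\,[\img_S(v)\not\subseteq T].
\]
\end{definition}

\begin{lemma}\label{lem:seq}
The minimum weight of an explanation is the minimum of $\sum_i c_i(S_{i-1},S_i)$ over all $S_0,\dots,S_n\subseteq Q$ with $S_0=\{q_0\}$ and $S_n\cap F=\emptyset$.
\end{lemma}

\begin{proof}
Given a sequence of finite cost, delete the labels it pays for.
By induction, every state still reachable after $i$ letters lies in $S_i$, so these labels form a cut.
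Conversely, given a cut $E$, let $S_i$ be the set of states reachable after $i$ letters once $E$ is deleted.
This sequence has finite cost and pays only for labels in $E$. \qed
\end{proof}

Set $f_0(\{q_0\})=0$ and $f_0(S)=\infty$ for all other $S$.
It suffices to compute
\begin{equation}\label{eq:dp}
 f_i(T)=\min_{S\subseteq Q}\bigl(f_{i-1}(S)+c_i(S,T)\bigr)\qquad(T\subseteq Q)
\end{equation}
for $i=1,\dots,n$.
An optimal sequence, and hence an explanation, is then recovered backwards by scanning $2^q$ predecessors per layer.
Unlike the recurrence in \cite{zy}, recurrence~\eqref{eq:dp} lets $T$ contain unreachable states.
The removed values therefore contribute to the cost independently.

\section{Algorithms}

\subsection{Base two for linear-size alphabets}

Fix a layer $i$, and suppose that all weights are integers in $[1,W]$.
Let $\xi=2^{q+1}$ and $\xi^\infty=0$, and define
\begin{equation}\label{eq:G}
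 G(T)=\sum_{S\subseteq Q}\xi^{f_{i-1}(S)}\,\xi^{c_i(S,T)}.
\end{equation}
The sum has fewer than $\xi$ terms, and each nonzero term is a power of $\xi$ with exponent at most $UW$.
Hence $G(T)<\xi^{UW+1}$, and $f_i(T)$ is the position of the lowest nonzero base-$\xi$ digit of $G(T)$, or $\infty$ if $G(T)=0$.
We may therefore compute the matrix--vector product~\eqref{eq:G} in the ring $R=\mathbb Z/\xi^{UW+1}\mathbb Z$.

Encode $S$ and $T$ by the bits $x_p=[p\in S]$ and $y_p=[p\in T]$, and add a bit $e_v$ for each $v\in U_i$.
Let $\Phi_i$ be the 3-CNF formula that has, for every defined transition, the clause
\[
 \neg x_p\vee y_{\delta(p,v)}\quad(v\in A_i),
 \qquad
 \neg x_p\vee\neg e_v\vee y_{\delta(p,v)}\quad(v\in U_i).
\]
With the signed weights $\alpha_v(0)=\xi^{w_{i,v}}$ and $\alpha_v(1)=1-\xi^{w_{i,v}}$, we have
\begin{equation}\label{eq:cnf}
 \xi^{c_i(S,T)}=\sum_{e}\,[\Phi_i(x,y,e)]\prod_{v\in U_i}\alpha_v(e_v).
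\end{equation}
Indeed, both sides vanish if a mandatory image leaves $T$.
Otherwise the sum factors over $v$.
If $\img_S(v)\not\subseteq T$, then $e_v=0$ is forced and the factor is $\xi^{w_{i,v}}$.
If $\img_S(v)\subseteq T$, then $e_v$ is free and the factor is $1$.

The formula may have $qd$ clauses or more, but it has at most $2q+d$ variables.
We apply the sparsification lemma \cite{ipz} in its counting form \cite{dell}.
The following quantitative version is due to \cite{openai}; see \cite[Lemma~4 and Eq.~(1)]{gaspers}.

\begin{lemma}[Sparsification]\label{lem:sparse}
Given a 3-CNF formula on $m$ variables and $\varepsilon\in\{2^{-1},2^{-2},\dots\}$, one can list in time $2^{\varepsilon m}(m/\varepsilon)^{O(1)}$ a family of 3-CNF formulas on the same variables whose solution sets partition that of the input.
In each of them, every variable occurs in $O(\varepsilon^{-3})$ clauses.
\end{lemma}

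\begin{definition}[Network]
A network is a loopless multigraph whose edges, called wires, carry one bit each.
Every state $p\in Q$ is owned by exactly one node.
Each node has an $R$-valued table indexed by its incident wires and by the bits $x_p,y_p$ of the states it owns.
The matrix of the network has as its $(x,y)$ entry the sum, over all wire values, of the product of the tables.
The load of a node is its number of states plus its number of incident wires.
\end{definition}

A \emph{$b$-block product} is a matrix $\prod_j M_j(x_{P_j},y_{P_j})$, where the sets $P_j$ partition $Q$ and have size at most $b$.
Applying the factors one at a time, as in Yates's algorithm \cite{yates}, multiplies it by a vector in $O(q2^{q+b})$ ring operations.
This is why $x_p$ and $y_p$ must have the same owner: each factor consumes as many bits as it produces, so every intermediate vector has $2^q$ entries.

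\begin{lemma}[Block decomposition]\label{lem:kron}
Let $\Lambda$ be sufficiently large and $b=\Lambda/\log^{1/200}\Lambda$.
Suppose that a network has at most $\Lambda$ nodes, total load at most $\Lambda$, and maximum load at most $\sqrt\Lambda$.
Then its matrix can be written as a sum of $2^{O(b)}$ $b$-block products, deterministically and with $2^{O(b)}$ operations.
\end{lemma}

Different summands may use different partitions of $Q$.
Appendix~\ref{app:kron} proves the lemma, and Algorithm~\ref{alg:main} combines the steps.

\begin{algorithm}[t]
\caption{Minimum-weight explanation for integer weights}\label{alg:main}
\small
\begin{algorithmic}[1]
\State initialize $f_0$
\For{$i=1$ to $n$}
 \State $G\gets0$
 \ForAll{formulas $\Psi$ obtained from $\Phi_i$ by Lemma~\ref{lem:sparse}}
  \ForAll{block products $M$ obtained from the network of $\Psi$ by Lemma~\ref{lem:kron}}
   \State add to $G$ the product of the vector $(\xi^{f_{i-1}(S)})_S$ with $M$
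  \EndFor
 \EndFor
 \State read $f_i$ from the lowest nonzero digits of $G$
\EndFor
\State trace back from a cheapest $S_n$ disjoint from $F$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For integer weights in $[1,W]$, a minimum-weight explanation can be computed deterministically in time
\[
 \widetilde O(nUW)\cdot2^{\,q+O((q+d)/\log^{\gamma}(q+d))},
\]
where $\gamma=1/800$ and $\widetilde O$ hides factors polylogarithmic in $UW$.
For $d=O(q)$, and more generally for $d=o(q\log^\gamma q)$, this is $\widetilde O(nUW)\,2^{q+o(q)}$.
\end{theorem}

\begin{proof}
Put $N=q+d$.
If $N$ is below a suitable constant, evaluate \eqref{eq:dp} directly.
Otherwise run Algorithm~\ref{alg:main} with $\varepsilon=\Theta(\log^{-\gamma}N)$.
Each layer yields $2^{O(\varepsilon N)}$ formulas $\Psi$, in which every variable occurs at most $\Delta=O(\log^{3\gamma}N)$ times.
Discard those with an empty clause.
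Since the solution sets partition that of $\Phi_i$, the right side of \eqref{eq:cnf} is the sum of the same expressions for the formulas $\Psi$.

The network of $\Psi$ has a node for each state, each $v\in U_i$, and each clause.
Each occurrence of a variable is a wire from its clause to the corresponding state or value.
A clause node tests its clause.
The node of $p$ owns $p$ and tests that each of its wires equals $x_p$ or $y_p$, as appropriate.
The node of $v$ has the table $\sum_{e_v}\alpha_v(e_v)[\text{all its wires equal }e_v]$.
The matrix of this network is the contribution of $\Psi$ to \eqref{eq:cnf}.

There are at most $2\Delta N$ wires, and every load is at most $2\Delta+1$.
Lemma~\ref{lem:kron} therefore applies with $\Lambda=5\Delta N$.
Since $1/200=4\gamma$, it gives $b=O(N/\log^{\gamma}N)$.
One layer thus takes $2^{q+O(N/\log^\gamma N)}$ operations.
Elements of $R$ have $O(qUW)$ bits, so each operation takes $\widetilde O(UW)\,N^{O(1)}$ time.
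Correctness follows from Lemma~\ref{lem:seq}, \eqref{eq:G}, and \eqref{eq:cnf}. \qed
\end{proof}

\subsection{Larger alphabets and arbitrary weights}

Put $z_p=[p\notin T]$.
The condition $\img_S(v)\not\subseteq T$ is the formula $\varphi_v=\bigvee_p x_pz_{\delta(p,v)}$.
This is a \emph{monotone 2-DNF}: a disjunction of terms, each with one or two unnegated variables.
The mandatory values together give one more such formula, of weight $\infty$.
Thus $c_i(S,T)$ is the total weight of the true formulas in a family of size $|U_i|+1$.

One formula may involve all $2q$ variables.
The next lemma, proved in Appendix~\ref{app:restrict}, makes the formulas small on average, except on an exponentially small part of the cube.
Its constants do not depend on the number of formulas.

\begin{lemma}[Restriction]\label{lem:restrict}
For every integer $r\ge1$ there are $K\ge1$ and $\beta>0$ such that the following holds for all large $q$.
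Given $D$ monotone 2-DNFs $\varphi_v$ on $2q$ variables, one can construct in time $D2^{q/2}q^{O(1)}$ a decision tree of depth at most $q/4$, with some leaves marked good.
All but a $2^{-\beta q}$ fraction of the assignments reach a good leaf.
Each good leaf comes with sets $V_v$ of free variables such that the restricted $\varphi_v$ depends only on $V_v$, and $\sum_v|V_v|^r\le KD$.
\end{lemma}

We also use the following result of Alman, Li, Pant, Pratt, and Williams \cite[Theorem~3]{alppw}.

\begin{lemma}[Multiway product]\label{lem:product}
For every fixed $r\ge3$ there is $\eta>0$ with the following property.
Let $B_1,\dots,B_r$ be tabulated $0/1$ functions of $(\ell_0,\dots,\ell_r)\in\{1,\dots,s\}^{r+1}$, where $B_j$ does not depend on $\ell_j$.
Then $\sum_{\ell_0}\prod_jB_j$ can be computed for all $(\ell_1,\dots,\ell_r)$ in total time $O(s^{r+1-\eta})$.
\end{lemma}

\begin{theorem}\label{thm:large}
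Let $\rho=1+d/q$.
A minimum-weight explanation can be computed deterministically within the following bounds.
\begin{enumerate}
\item[(a)] For arbitrary positive weights, added and compared at unit cost, in time $(U+n)\,q^{O(1)}\,2^{2q-\Omega(q/\rho)}$.
\item[(b)] For integer weights in $[1,W]$ and every fixed integer $h\ge2$, in time $n\,(qUW)^{O(1)}\,2^{2q-\Omega(q/\rho^{1/h})}$, with constants depending on $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part (a), set $h=1$.
We may assume that $q$ is large.
Apply Lemma~\ref{lem:restrict} with $r=h+1$ to the $D=|U_i|+1\le\rho q$ formulas of a layer.
Handle the at most $2^{2q-\beta q}$ pairs $(S,T)$ outside the good leaves directly.

At a good leaf, at least $q/2$ states $p$ have both $x_p$ and $z_p$ free.
Say that $\varphi_v$ \emph{touches} $p$ if $V_v$ contains $x_p$ or $z_p$.
Select each of these states independently with probability $\pi=(4K\rho)^{-1/h}$.
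From every selected set of $h+1$ states touched by a common formula, discard one state.
The expected number of remaining states is at least
\[
 \pi q/2-\pi^{h+1}K\rho q=\pi q/4.
\]
Let $b$ be the largest multiple of $h+1$ not exceeding $\pi q/4$.
If $b=0$, the claimed saving is a constant and we evaluate \eqref{eq:dp} directly.
Otherwise each good leaf has a set $P$ of $b$ such states, of which every formula touches at most $h$.
Exhaustive search finds these sets in total time $D2^{5q/4}q^{O(1)}$.

Split each good leaf into subcubes in which exactly $x_P$ and $z_P$ are free.
There are at most $4^{q-b}$ subcubes in all.
In each one we minimize $f_{i-1}+c_i$ over $x_P$, for every $z_P$, and update $f_i$ with the results.

For $h=1$, the cost $c_i$ is a constant plus a sum of functions of single pairs $(x_p,z_p)$.
Add these functions one at a time, each time minimizing over $x_p$ and introducing $z_p$.
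This takes $O(b2^b)$ additions and comparisons.
The subcubes together take $D\,2^{2q-b}q^{O(1)}$ time, which proves (a).

For $h\ge2$, split each of $x_P$ and $z_P$ into $h+1$ equal blocks.
Number the blocks $0,\dots,2h+1$, with block $0$ in $x_P$.
The table $f_{i-1}$ ignores the blocks of $z_P$, and each formula depends on at most $2h$ blocks.
Hence $f_{i-1}+c_i=\sum_{j=1}^{2h+1}g_j$, where $g_j$ ignores block $j$ and takes values in $\{0,\dots,UW,\infty\}$.

For each of the $(UW+1)^{2h+1}$ tuples of finite values $(t_j)$, apply Lemma~\ref{lem:product} to $B_j=[g_j=t_j]$ with $s=2^{b/(h+1)}$.
For each setting of blocks $1,\dots,2h+1$, this tells us whether some setting of block $0$ attains the tuple.
The required minima can be read from these answers.
Since $s^{2h+2}=4^b$, one subcube takes $(qUW)^{O(1)}2^{2b-\Omega(b)}$ time, which proves (b). \qed
\end{proof}

For $d=O(q)$, part (a) has a base strictly below $4$.
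For $d\le q^C$ and $h>C/\varepsilon$, the exponential factor in part (b) is $O(4^q/2^{q^{1-\varepsilon}})$.

\section{Lower Bounds}

Both bases are tied to the complexity of general CNF satisfiability.
In this section, $O^*$ hides factors polynomial in the size of the whole input.

\begin{theorem}\label{thm:lower}
Suppose that minimum explanations with unit weights can be computed in time $O^*(\beta^q)$.
\begin{enumerate}
\item[(a)] If this holds with $1<\beta<2$ on instances with $|\Sigma|=6$ and $d=1$, then CNF satisfiability on $N$ variables can be decided in time $O^*(\beta^N)$.
\item[(b)] If this holds with $2\le\beta<4$ on instances with $n=6$ and unrestricted alphabet, then it can be decided in time $O^*(\beta^{N/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), we carry an assignment past the clauses one at a time, as in lower bounds for pathwidth \cite{lms}.
Assume that no clause is empty.
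The states are registers $1,\dots,N$, the initial state $s$, the only accepting state $t$, and a flag $f$.
The six letters have exactly the following transitions:
\[
\begin{array}{ll}
 \mathtt i:\ \text{fixes every state}, & \mathtt n:\ s\to1,\ f\to f,\\
 \mathtt e:\ \text{fixes every state except } f, & \mathtt p:\ 1\to t,\ f\to f,\\
 \mathtt r:\ \text{rotates the registers and fixes } s,t,f,\qquad & \mathtt o:\ s\to f,\ f\to t.
\end{array}
\]
Variable $j$ follows the track that starts in register $j$.
An $\mathtt n$-label or $\mathtt p$-label of $j$ is a position with $U_i=\{\mathtt n\}$ or $U_i=\{\mathtt p\}$.
It is preceded by enough positions with $A_i=\{\mathtt r\}$ to bring track $j$ to register $1$.
It has $A_i=\{\mathtt i\}$, unless it is \emph{marked}, in which case $A_i=\{\mathtt e\}$.
A \emph{separator} is a position with $A_i=\{\mathtt e,\mathtt o\}$.
Only label positions have removed values.

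The sequence begins with the target position, whose letter is $\mathtt i$, an opening $\mathtt n$-label for each variable, and a separator.
Each clause then contributes an $\mathtt n$-label followed by a $\mathtt p$-label for the variable of each of its literals, and ends with a separator.
We mark the $\mathtt p$-label of a positive literal and the $\mathtt n$-label of a negative one.
The sequence ends with a closing $\mathtt p$-label for each variable.

An accepting run travels from $s$ to $t$ either along one track or through $f$.
So a set of labels is a cut exactly when it meets every pair formed by an $\mathtt n$-label and a later $\mathtt p$-label of the same variable, and contains a marked label of every clause.

Pair each opening label with its closing label, and pair the two labels of each literal occurrence.
Let the budget be the number of these pairs.
A cut within the budget contains exactly one label from each.
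If it omits the opening label of $j$, it contains all $\mathtt p$-labels of $j$ and hence no $\mathtt n$-label of $j$; call $j$ true.
Otherwise it omits the closing label, and the reverse holds; call $j$ false.
Cuts within the budget thus correspond exactly to satisfying assignments.
The instance has polynomial size and $q=N+3$, which proves (a).

Part (b) stores half of an assignment on each side of a single layer.
Appendix~\ref{app:four} gives its proof. \qed
\end{proof}

\section{Conclusion}

For polynomially bounded integer weights and $O(q)$ removed values per variable, minimum explanations can be found in time $2^{q+o(q)}$ up to polynomial factors.
If general CNF satisfiability requires essentially exhaustive search, this base is optimal, and the optimal base on unrestricted alphabets is $4$.

We have not located the alphabet size at which base $2$ stops being attainable.
It also remains open whether base $2$ is possible for $d=O(q)$ with arbitrary weights, or with a running time linear in $n$.

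\appendix

\section{Full Proof of Lemma~\ref{lem:kron}}\label{app:kron}

\textbf{Crossing.}
We recall the crossing lemma of \cite{anthropic} and \cite[Lemma~8]{gaspers}, with its proof.
For $z_1,\dots,z_4\in\{0,1\}^\lambda$, it states that
\[
 [z_1=z_4][z_2=z_3]=T_{\rm row}+T_{\rm col}.
\]
Here $T_{\rm row}$ is a sum of at most $12^{\lambda/2}$ products $\phi(z_1,z_2)\psi(z_3,z_4)$, and $T_{\rm col}$ is a sum of at most $12^{\lambda/2}$ products $\phi(z_1,z_3)\psi(z_2,z_4)$.
All factors are integer-valued.

For single bits, a case check gives
\[
 [z_1=z_4][z_2=z_3]=[z_1=z_3][z_2=z_4]-(z_2-z_1)(z_4-z_3).
\]
Multiply this identity over the $\lambda$ coordinates and expand.
Let $T_{\rm row}$ collect the terms that take the second summand at least $\lambda/2$ times, and let $T_{\rm col}$ collect the rest.

The functions $z_2-z_1$, $1$, $z_1$, $z_1z_2$ form a $\mathbb Z$-basis of the integer functions of two bits.
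Expand $T_{\rm row}$ in the corresponding product basis, with coefficients depending on $(z_3,z_4)$.
Only basis elements with $z_2-z_1$ in at least $\lambda/2$ coordinates occur, and there are at most $2^\lambda3^{\lambda/2}=12^{\lambda/2}$ of them.
For $T_{\rm col}$, use the basis formed by $[z_1=z_3]$ and the indicators of $(z_1,z_3)=(0,1),(1,0),(1,1)$.
Both changes of basis take $2^{O(\lambda)}$ time.

\medskip\noindent\textbf{One reduction step.}
Let $g\ge128$ be a power of two with $g^{12}\le\Lambda$.
Consider a network with at most $\Lambda$ nodes, total load at most $\Lambda$, maximum load $B\le\Lambda/g^6$, and $L\ge\Lambda/g$ wires.
We write its matrix as the sum of the matrices of at most $2^{g^4}$ networks.
Each has $g$ nodes, maximum load at most $2\Lambda/g$, and at most $0.98L$ wires, and is built with $2^{O(\Lambda/g)}$ operations.

Place the nodes uniformly and 4-wise independently in the cells of a $g\times g$ grid.
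The number $Y$ of wires between two given distinct cells has mean $\mu=2L/g^4$.
A wire shares a node with at most $2B$ wires, itself included, and disjoint wires are placed independently.
Hence $\operatorname{Var}Y\le2B\mu$, and
\[
 \E|Y-\mu|\le\mu\sqrt{Bg^4/L}\le\mu/\sqrt g.
\]

Two rows and two columns define a rectangle.
Each pair of cells in different rows and different columns is a diagonal of exactly one rectangle.
If the diagonals of a rectangle carry $Y$ and $Y'$ wires, put
\[
 \lambda=\min(Y,Y')\ge\mu-|Y-\mu|-|Y'-\mu|.
\]
Over the $\binom g2^2$ rectangles, the deviations have expected sum at most $L/\sqrt g$.
By Markov's inequality, with probability at least $1/2$,
\[
 \sum\lambda\ \ge\ \frac L2\Bigl(1-\frac1g\Bigr)^2-\frac{2L}{\sqrt g}\ \ge\ \frac L4.
\]

The load of a row or column has mean at most $\Lambda/g$ and variance at most $B\Lambda/g$.
By Chebyshev's inequality, it exceeds $2\Lambda/g$ with probability at most $g^{-5}$.
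So some placement has $\sum\lambda\ge L/4$ and all row and column loads at most $2\Lambda/g$.
We find one by trying every member of a standard 4-wise independent family of polynomial size.

In each rectangle, cut $\lambda$ wires of each diagonal and give their two ends separate bits.
Let $z_1,z_2$ be the ends in the upper left and upper right cells, and $z_3,z_4$ those in the lower left and lower right cells.
Inserting the factor $[z_1=z_4][z_2=z_3]$ preserves the matrix.
Replacing it by $T_{\rm row}+T_{\rm col}$ in every rectangle and expanding gives at most $2^{g^4}$ terms.

Fix a term.
By symmetry, assume that the rectangles carrying $T_{\rm row}$ account for at least half of $\sum\lambda$.
Write the factor of every rectangle as $\sum_\ell\phi_\ell(z_1,z_2)\psi_\ell(z_3,z_4)$.
For $T_{\rm row}$, the index $\ell$ needs at most $\lceil1.8\lambda\rceil\le2\lambda$ bits, after padding with zero terms.
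For $T_{\rm col}$, take $\phi_\ell=[(z_1,z_2)=\ell]$, which needs $2\lambda$ bits.
The bits of $\ell$ become new wires between the two rows.

Now merge each row into one node, which owns all states of that row.
Its table is the product of the old tables and of the factors $\phi_\ell$ or $\psi_\ell$ in the row, summed over the cut ends and internal wires of the row.
Uncut wires between different rows remain.
By distributivity, the matrix of the new network is the chosen term.

No row gains wire ends, so the loads are at most $2\Lambda/g$ and the tables take $2^{O(\Lambda/g)}$ operations to compute.
Since $L\ge g^{11}$, the number of wires is at most $L-0.2\cdot L/8+g^4\le0.98L$.
In particular, the total load does not increase.

\medskip\noindent\textbf{Iteration.}
Let $g_0$ be the power of two in $[\log\Lambda,2\log\Lambda)$, and let $g_{j+1}=g_j^7$.
Let $t$ be the largest index with $g_t^{12}\le\Lambda$.
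Then $7^{t+1}>\log\Lambda/(12\log g_0)$, so $t\ge\frac13\log\log\Lambda$ for large $\Lambda$.

Apply the step with $g=g_t,g_{t-1},\dots,g_0$ in turn, each time to every current network that has at least $\Lambda/g_0$ wires.
The load condition holds because $\sqrt\Lambda\le\Lambda/g_t^6$ and $2\Lambda/g_{j+1}\le\Lambda/g_j^6$.
We obtain at most $2^{(t+1)\Lambda^{1/3}}$ networks.
Each has maximum load at most $2\Lambda/g_0\le b$ and at most $\max(\Lambda/g_0,\,0.98^t\Lambda)\le b$ wires.

Finally, enumerate the values of the remaining wires.
For fixed values, the product of the tables is a $b$-block product, in which nodes without states contribute scalars.
The number of products and the total work are both $2^{O(b)}$. \qed

\section{Full Proof of Lemma~\ref{lem:restrict}}\label{app:restrict}

Fix a rational $\varepsilon\in(0,1/128]$ and put $s=8\varepsilon q$.
Choose $\varepsilon$ so small that there are at most $2^{q/4}$ triples of sets of at most $s$ variables.
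Let $\theta=1+\varepsilon^2/2$ and $m=\lfloor(s/2)\log_4\theta\rfloor$.
Then $\theta^2(1-\varepsilon^2)\le1$ and $m=\Omega(q)$.

At a leaf of a decision tree, let $\nu(\varphi)=0$ if the leaf makes some term of $\varphi$ true.
Otherwise let $\nu(\varphi)$ be the largest number of pairwise disjoint terms of $\varphi$ all of whose variables are free.

\medskip\noindent\textbf{One round.}
Let $\mathcal D$ be a distribution on monotone 2-DNFs over at most $2q$ variables.
We build a tree of depth at most $2s$ in which all but a $2^{1-m}$ fraction of the assignments reach a leaf with
\begin{equation}\label{eq:moment}
 \E_{\varphi\sim\mathcal D}\,\theta^{\nu(\varphi)}\le4.
\end{equation}

For a set $H$ of variables, call $\varphi$ \emph{alive} if $H$ contains none of its terms.
Let $\nu_\varphi(H,Z)$ be the largest number of disjoint terms of $\varphi$ avoiding $Z$ if $\varphi$ is alive, and $0$ otherwise.
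Call $H$ \emph{bad} if $\E_\varphi\theta^{\nu_\varphi(H,Z)}>4$ for every $Z$ with $|Z|\le s$.

Put each variable in $H$ independently with probability $\varepsilon$.
Draw $\varphi_1,\dots,\varphi_m$ independently from $\mathcal D$.
For $I\subseteq\{1,\dots,m\}$, let $M(I)$ be the largest number of disjoint terms taken from the formulas indexed by $I$.
Let $M$ be its value on the set of alive indices.
The formulas in $I$ are all alive with probability at most $(1-\varepsilon^2)^{M(I)}$.
For every fixed sequence of formulas, therefore,
\begin{equation}\label{eq:upper}
 \E_H\,\theta^{2M}\le\sum_I\bigl(\theta^2(1-\varepsilon^2)\bigr)^{M(I)}\le2^m.
\end{equation}

Now fix a bad $H$, and reveal the formulas in order, starting with $Z=\emptyset$.
At step $j$, choose $\nu_{\varphi_j}(H,Z)$ disjoint terms of $\varphi_j$ that avoid $Z$, and add their variables to $Z$.
Let $M_j\le M$ be the number of terms chosen so far, so that $|Z|\le2M_j$.
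Let $\tau$ be the first $j$ with $2M_j>s$, or $m$ if there is none.

Since $H$ is bad, the process $\theta^{M_j}4^{-j}$ stopped at $\tau$ is a submartingale.
Hence $\E\,\theta^{M_\tau}4^{-\tau}\ge1$.
We also have $\theta^{M_\tau}4^{-\tau}\le\theta^{2M}4^{-m}$.
This is clear if $\tau=m$, and otherwise follows from $\theta^{M_\tau}\ge\theta^{s/2}\ge4^m$.
Thus $\E\,\theta^{2M}\ge4^m$ for every bad $H$.
Comparison with \eqref{eq:upper} shows that $H$ is bad with probability at most $2^{-m}$.

We may sample $H$ by first putting each variable in a set $J$ with probability $2\varepsilon$, and then taking a uniform subset of $J$.
By Markov's inequality, $|J|\le s$ with probability at least $1/2$.
So some $J$ with $|J|\le s$ has at most a $2^{1-m}$ fraction of bad subsets.

The tree queries this $J$.
If the set $H$ of variables found true is not bad, the tree also queries a set $Z$ witnessing that fact.
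At the resulting leaves $\nu(\varphi)\le\nu_\varphi(H,Z)$, which gives \eqref{eq:moment}.
To construct the tree, enumerate the triples $(J,H,Z)$ and compute each $\nu_\varphi(H,Z)$ by maximum matching.

\medskip\noindent\textbf{Two rounds.}
Apply one round to the uniform distribution on the given formulas, and consider a leaf satisfying \eqref{eq:moment}.
If $\varphi_v$ is not yet true, let $C_v$ be the variables of a largest family of disjoint free terms.
Every free term meets $C_v$, so the restricted formula has the form
\[
 \OR(L_{v,0})\ \vee\bigvee_{u\in C_v}\bigl(u\wedge\OR(L_{v,u})\bigr)
\]
for suitable sets $L_{v,u}$ of free variables.
If $\varphi_v$ is already true, put $C_v=L_{v,0}=\emptyset$.
In both cases $t_v=|C_v|+1\le2\nu(\varphi_v)+1$.

Below this leaf, apply a second round to the formulas $\OR(L_{v,u})$, drawing $v$ uniformly and then $u$ uniformly from $C_v\cup\{0\}$.
The good leaves are those that satisfy \eqref{eq:moment} again.
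At such a leaf, $\ell_{v,u}=\nu(\OR(L_{v,u}))$ is $0$ if the disjunction is true, and is its number of free variables otherwise.

Let $V_v$ consist of the free variables in $C_v$ and in those $L_{v,u}$ whose disjunction is not yet true.
Then $\varphi_v$ depends only on $V_v$, and $|V_v|\le t_v\,\E_u(1+\ell_{v,u})$.
By Jensen's inequality,
\[
 |V_v|^r\le t_v^r\,\E_u(1+\ell_{v,u})^r\le t_v^{2r}+\E_u(1+\ell_{v,u})^{2r}.
\]
We have $(2j+1)^{2r}=O(\theta^j)$ for $j\ge0$.
The two instances of \eqref{eq:moment} therefore bound the average of the right side over $v$ by a constant $K$.

The tree has depth at most $4s\le q/4$, and at most a $2^{2-m}$ fraction of the assignments miss the good leaves.
There are $O(2^{q/4})$ rounds to construct, each taking $D2^{q/4}q^{O(1)}$ time. \qed

\section{Full Proof of Theorem~\ref{thm:lower}(b)}\label{app:four}

We first treat a formula with $2m$ variables and at most $M$ clauses of width at most $\kappa$.

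\medskip\noindent\textbf{Mandatory letters.}
The states are $1,\dots,m$, sources $s_1,\dots,s_\kappa$, and the only accepting state $t$.
The initial state is $s_1$.
Position $1$ is the target, and its letter fixes $s_1$.
Position $2$ has a mandatory letter $s_1\to s_j$ for each $j$.
Positions $3$ and $5$ have the identity as their mandatory letter.
At positions $4$ and $6$, the mandatory letter fixes the sources and $t$ and is undefined elsewhere.

A sequence as in Lemma~\ref{lem:seq} then has finite cost exactly when $s_1\in S_1$, the sets $S_2,\dots,S_6$ contain all sources and avoid $t$, $S_2\subseteq S_3$, and $S_4\subseteq S_5$.
Every label below is a fresh removed letter of weight one.

\medskip\noindent\textbf{Forcing equality.}
Let $K=M4^\kappa+1$.
For each $p\le m$, add $K$ labels $s_1\to p$ at each of positions $2$ and $4$, and $K$ labels $p\to t$ at each of positions $4$ and $6$.
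Together they cost
\[
 K\bigl(2m+|S_3\setminus S_2|+|S_5\setminus S_4|\bigr).
\]
We will add fewer than $K$ further labels.
Every optimal sequence will therefore have $S_2=S_3$ and $S_4=S_5$, and we consider only such sequences.
They realize all values of the $2m$ bits
\[
 u_p=[p\notin S_3],\qquad y_p=[p\in S_4],
\]
which we identify with the variables of the formula.
Write $u_I=\prod_{p\in I}u_p$ and $y_J=\prod_{p\in J}y_p$.

\medskip\noindent\textbf{Monomials.}
For $I,J\subseteq\{1,\dots,m\}$ with $|J|\le\kappa$, let $\ell(I,J)$ be a letter that sends all of $I$ to $t$ and sends $|J|$ distinct sources onto $J$.
At position $4$ it costs $1-u_Iy_J$.
So one label realizes the negative of any monomial of degree at most $\kappa$, up to an additive constant.

For positive monomials, let $i\notin I$ and $j\notin J$, and use three kinds of labels:
\begin{itemize}
\item $\ell(I,\{i\})$ at position $3$ costs $1-u_I(1-u_i)=1-u_I+u_{I\cup\{i\}}$.
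\item $\ell(\{j\},J)$ at position $5$ costs $1-(1-y_j)y_J=1-y_J+y_{J\cup\{j\}}$.
\item $\ell(I,J)$ with the extra transition $i\to j$ at position $4$ costs
\[
 1-u_Iy_J(u_i+y_j-u_iy_j)=1-u_{I\cup\{i\}}y_J-u_Iy_{J\cup\{j\}}+u_{I\cup\{i\}}y_{J\cup\{j\}}.
\]
\end{itemize}
All these letters are partial functions, so the automaton is deterministic.
Every nonconstant monomial is thus the cost of one label, plus at most two monomials of smaller degree, minus one.
By induction, a monomial of degree $r\le\kappa$ is realized, up to a known additive constant, by at most $2^r-1$ labels.

The number of falsified clauses is a sum of at most $M2^\kappa$ monomials of degree at most $\kappa$, with coefficients $\pm1$.
We realize it with at most $M4^\kappa<K$ labels.
The minimum size of an explanation is then a known constant plus the minimum number of falsified clauses.
The instance has $m+\kappa+1$ states and size polynomial in $m$, $M$, and $2^\kappa$.

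\medskip\noindent\textbf{Unbounded width.}
Let the input have $N$ variables and $M\ge2$ clauses, each on distinct variables, and put $\kappa=\lceil2\log M\rceil$.
We use Schuler's width reduction \cite{schuler}.
While some clause has more than $\kappa$ literals, branch: either shorten it to its first $\kappa$ literals, or set those literals to false.
The input is satisfiable exactly when some resulting formula is.

Every step eliminates a long clause or fixes $\kappa$ variables, so the depth is at most $M+N/\kappa$.
A leaf with $j$ steps of the second kind is determined by the number of shortenings that precede each of these steps.
Each such number lies in $\{0,\dots,M-1\}$, so there are at most $M^j$ such leaves.

Each of them has at most $N-j\kappa$ variables.
After adding a dummy variable if necessary, it yields an instance of polynomial size with $q\le(N-j\kappa)/2+\kappa+2$.
Since $2\le\beta<4$, we have $\beta^{\kappa/2}\ge M$ and $\beta^\kappa=O(M^4)$.
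The total time is
\[
 O^*\Bigl(\sum_{j\le N/\kappa}M^j\beta^{(N-j\kappa)/2}\Bigr)=O^*(\beta^{N/2}),
\]
as claimed. \qed

\end{document}
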